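\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\m}{\mathbf{m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title[Transient solution of the Erlang queue with multiple arrivals]{On a Short Proof of the Transient Solution of the Erlang Queue with Multiple Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained derivation of the {\it state-phase} probabilities of an initially empty Erlang queue with multiple arrivals, and of its time-change by an independent inverse stable subordinator. Both are read off from one identity between Laurent polynomials. The same identity, multiplied by the derivative of the step polynomial, gives the probability that the system is empty. Thus, the proof needs no complex analysis, Lagrange expansion, Laplace inversion or ballot theorem. We recover the formulas of Pote and Kataria (2025), with one necessary correction: when batches of more than one customer are allowed, their expressions for one of the service phases omit some terms, which we restore.
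\end{abstract}

\maketitle

\section{Introduction}
In an Erlang queue, a single server takes each customer through $k$ exponential phases. The transient behaviour of this model under Poisson arrivals was studied by Luchak (1956), (1958) and Griffiths {\it et al.} (2006). Ascione {\it et al.} (2020) obtained its state probabilities after a time-change by an inverse stable subordinator.

Pote and Kataria (2025) allowed the customers to arrive in batches of size $1,2,\dots,l$. Their main result is the explicit transient solution of this queue, in ordinary time (their Eq.~(2.15) and Theorem 2.2) and after the time-change (their Theorems 3.2 and 3.3). The main difficulty is the probability $p_0(t)$ of an empty system, on which all the other probabilities depend. To find it, they take the Laplace transform of the generating function, locate a zero of its denominator by Rouch\'e's theorem, expand the powers of that zero by Lagrange's formula, and invert the transform term by term. The other probabilities come from solving a differential equation, and the time-change requires a second round of transforms and inversions. Dhillon and Kataria (2025) built on these formulas to treat other time-changes.

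There is also a combinatorial approach to such problems. Batch queues were solved by lattice path counting in B\"ohm and Mohanty (1994), Gupta and Sen (1996), and Krinik and Mohanty (2010), the last of which also uses randomization. More generally, time reversal turns the queue length into the maximum of a walk whose downward steps have size one. The law of that maximum follows from a path decomposition and the ballot theorem (see Tak\'acs (1967)). For short proofs along these lines, we refer to van der Hofstad and Keane (2008) for the hitting time form of the ballot theorem, and to Chaumont and Ma\l ecki (2018) for the analogous results on L\'evy processes.

In this paper, we show that $p_0(t)$ needs no separate theory. We write down the polynomial identity that expresses the law of the queue after $N$ steps in terms of the earlier probabilities of being empty. When this identity is multiplied by a suitable derivative and the coefficients of the negative powers are added, all the unknowns but one disappear. This takes the place of the root and its expansion in the first approach, and of time reversal, path decomposition and the ballot theorem in the second.

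The ingredients are classical. The passage to discrete time is the uniformization of Jensen (1953). Identity \eqref{duhamel} is a discrete form of the variation of constants used by Pote and Kataria (2025), and is an instance of the compensation method of Keilson (1965). Formula \eqref{empty} is a known consequence of the ballot theorem. Our proof of it rests on the fact that a derivative has no term in $x^{-1}$, which also underlies the residue proof of Lagrange's formula (see Gessel (2016)). Our contribution is the direct passage from \eqref{duhamel} to \eqref{empty}, and the single proof for both queues that results from it.

In Section \ref{sec2}, we obtain the {\it state-phase} probabilities of the initially empty queue at any independent random time with finite mean, and then at a fixed time. For phase $s=k$ and $l\geq2$, the formulas of Pote and Kataria (2025) do not hold as printed. We prove them in corrected form and identify the missing terms in Remark \ref{correction}.

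In Section \ref{sec3}, we take the random time to be the value of an inverse stable subordinator. This gives the state probabilities of the time-changed queue. Its mean queue length follows from the same identity.

\section{Erlang queue with multiple arrivals}\label{sec2}
Let $\mathbb{N}=\{1,2,\dots\}$ and $\mathbb{N}_0=\mathbb{N}\cup\{0\}$. Fix $k,l\in\mathbb{N}$ and positive rates $\mu,\lambda_1,\dots,\lambda_l$, and put
\begin{equation*}
\lambda=\lambda_1+\dots+\lambda_l,\qquad \Lambda=\lambda+k\mu.
\end{equation*}
Batches of $i$ customers arrive at Poisson rate $\lambda_i$. A single server takes each customer through the phases $k,k-1,\dots,1$, whose durations are independent and exponential with rate $k\mu$. We write $\mathcal{Q}(t)=(n,s)$ if $n\geq1$ customers are present at time $t$ and the one in service is in phase $s$, and $\mathcal{Q}(t)=(0,0)$ if the system is empty. Throughout, $\mathcal{Q}(0)=(0,0)$, and
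\begin{equation*}
p_0(t)=\Pr(\mathcal{Q}(t)=(0,0)),\qquad p_{n,s}(t)=\Pr(\mathcal{Q}(t)=(n,s)).
\end{equation*}

The state is determined by the number $\mathcal{L}(t)$ of unfinished phases, which is $k(n-1)+s$ in state $(n,s)$, $n\geq1$, and $0$ in the empty state. The state having one more unfinished phase than $(n,s)$ is
\begin{equation*}
(n',s')=\begin{cases}(n,s+1), & 1\leq s\leq k-1,\\ (n+1,1), & s=k.\end{cases}
\end{equation*}

The process $\mathcal{L}$ moves up by $ik$ at rate $\lambda_i$ and, when positive, down by $1$ at rate $k\mu$. Hence, it can be realized as $\mathcal{L}(t)=W_{\Pi(t)}$, where $\Pi$ is a Poisson process with rate $\Lambda$ and
\begin{equation*}
W_0=0,\qquad W_{N+1}=\max\{W_N+\xi_{N+1},0\}.
\end{equation*}
Here, the steps $\xi_N$ are independent of each other and of $\Pi$, and equal $ik$ with probability $\lambda_i/\Lambda$ and $-1$ with probability $k\mu/\Lambda$. Let
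\begin{equation*}
\phi(x)=\frac{k\mu}{x}+\sum_{i=1}^{l}\lambda_ix^{ik},\qquad G_N(x)=\Lambda^N\,\E(x^{W_N}),\qquad u_N=\Lambda^N\Pr(W_N=0).
\end{equation*}
Thus, $G_N$ is a polynomial with constant term $u_N$. We denote the coefficient of $x^j$ in a Laurent polynomial $F$ by $[x^j]F$. The next result, in which every sum is finite, is the core of the proof.

\begin{proposition}\label{core}
For $N\geq0$, we have
\begin{equation}\label{duhamel}
G_N(x)=\phi(x)^N+k\mu\Big(1-\frac1x\Big)\sum_{v=0}^{N-1}u_v\,\phi(x)^{N-1-v}
\end{equation}
and
\begin{equation}\label{empty}
u_N=\frac{1}{k\mu(N+1)}\sum_{h\geq1}h\,[x^{-h}]\phi(x)^{N+1}.
\end{equation}
\end{proposition}
\begin{proof}
We have $W_{N+1}=W_N+\xi_{N+1}$ unless $W_N=0$ and $\xi_{N+1}=-1$. This event has probability $k\mu u_N/\Lambda^{N+1}$, and on it $x^{W_{N+1}}$ equals $1$ instead of $1/x$. So,
\begin{equation*}
G_{N+1}=\phi\,G_N+k\mu(1-1/x)u_N,\qquad G_0=1,
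\end{equation*}
and iteration gives \eqref{duhamel}. Now, multiply \eqref{duhamel} by $x\phi'(x)$:
\begin{equation*}
x\phi'G_N=\frac{x(\phi^{N+1})'}{N+1}+(x-1)R',\qquad\text{where }R=k\mu\sum_{v=0}^{N-1}u_v\frac{\phi^{N-v}}{N-v}.
\end{equation*}
Add up the coefficients of the negative powers of $x$ on each side. As $x\phi'$ is $-k\mu/x$ plus a polynomial, the left side gives $-k\mu u_N$. The first term on the right gives $-\sum_{h\geq1}h[x^{-h}]\phi^{N+1}/(N+1)$. For the last term, the sum telescopes to $-[x^{-1}]R'$, which is zero because $R'$ is a derivative. This proves \eqref{empty}.
\end{proof}

It remains to expand the powers of $\phi$ and to average over $N$. For $\m=(m_1,\dots,m_l)\in\mathbb{N}_0^l$, let $|\m|=\sum_im_i$ and $\|\m\|=\sum_iim_i$. By the multinomial theorem,
\begin{equation*}
\phi(x)^N=\sum_{\substack{|\m|+d=N\\ d\geq0}}K(\m,d)\,x^{k\|\m\|-d},\qquad K(\m,d)=(|\m|+d)!\,\frac{(k\mu)^d}{d!}\prod_{i=1}^{l}\frac{\lambda_i^{m_i}}{m_i!}.
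\end{equation*}
The exponent of $x$ equals $-h$ exactly when $d=h+k\|\m\|$. It equals $k(n-1)+s$ exactly when $d=k(r+1)-s$ with $r=\|\m\|-n$, and since $1\leq s\leq k$, the condition $d\geq0$ then means $r\geq0$. Accordingly, we introduce the index sets
\begin{equation*}
I_n=\{(\m,r)\in\mathbb{N}_0^l\times\mathbb{N}_0:\|\m\|-r=n\},\qquad J=\{(\m',h):\m'\in\mathbb{N}_0^l,\ h\in\mathbb{N}\},
\end{equation*}
and the constants
\begin{align*}
a_r^{n,s}(\m)&=|\m|+k(r+1)-s+1, & A_r^{n,s}(\m)&=K(\m,k(r+1)-s),\\
\gamma_h(\m')&=h+|\m'|+k\|\m'\|, & C_h(\m')&=\frac{h\,K(\m',h+k\|\m'\|)}{k\mu\,\gamma_h(\m')}.
\end{align*}
Sums over $I_n$ always run over $(\m,r)$, and sums over $J$ run over $(\m',h)$. In this notation, the multinomial theorem and \eqref{empty} read
\begin{equation}\label{coeff}
[x^{k(n-1)+s}]\phi^N=\sum_{I_n:\ a_r^{n,s}(\m)=N+1}A_r^{n,s}(\m),\qquad u_N=\sum_{J:\ \gamma_h(\m')=N+1}C_h(\m').
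\end{equation}

\begin{theorem}\label{general}
Let $T\geq0$ be a random time, independent of $\{\mathcal{Q}(t)\}_{t\geq0}$, with $\E(T)<\infty$. With the convention $0^0=1$, put
\begin{equation}\label{psi}
\psi(\nu)=\frac{\E(T^{\nu-1}e^{-\Lambda T})}{(\nu-1)!},\qquad \nu\in\mathbb{N}.
\end{equation}
Then,
\begin{equation}\label{gen0}
\Pr(\mathcal{Q}(T)=(0,0))=\sum_JC_h(\m')\,\psi(\gamma_h(\m'))
\end{equation}
and, for $n\geq1$ and $1\leq s\leq k$,
\begin{align}
\Pr(\mathcal{Q}(T)=(n,s))&=\sum_{I_n}A_r^{n,s}(\m)\,\psi(a_r^{n,s}(\m))\nonumber\\
&\quad+k\mu\sum_{I_n}\sum_JA_r^{n,s}(\m)C_h(\m')\,\psi\big(a_r^{n,s}(\m)+\gamma_h(\m')\big)\nonumber\\
&\quad-k\mu\sum_{I_{n'}}\sum_JA_r^{n',s'}(\m)C_h(\m')\,\psi\big(a_r^{n',s'}(\m)+\gamma_h(\m')\big).\label{genns}
\end{align}
Each of these series has non-negative terms and converges.
\end{theorem}
\begin{proof}
Since $\Pr(\Pi(y)=N)=e^{-\Lambda y}(\Lambda y)^N/N!$, conditioning on $T$ gives
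\begin{equation}\label{mix}
\Pr(\mathcal{L}(T)=j)=\sum_{N\geq0}\psi(N+1)\,[x^j]G_N.
\end{equation}
For $j=0$, this is \eqref{gen0}, by \eqref{coeff}. For $j=k(n-1)+s$, we have $j+1=k(n'-1)+s'$, and \eqref{duhamel} gives
\begin{equation}\label{three}
[x^j]G_N=[x^j]\phi^N+k\mu\sum_{v=0}^{N-1}u_v[x^j]\phi^{N-1-v}-k\mu\sum_{v=0}^{N-1}u_v[x^{j+1}]\phi^{N-1-v}.
\end{equation}
The number $u_v$ and the coefficients of $\phi^v$ lie in $[0,\Lambda^v]$. So, apart from its sign, each of the three terms in \eqref{three} lies in $[0,(N+1)\Lambda^N]$. As $\sum_N(N+1)\Lambda^N\psi(N+1)=1+\Lambda\E(T)$ is finite, they can be summed separately in \eqref{mix}. Now insert \eqref{coeff}. In the last two terms, it selects the indices with $\gamma=v+1$ and $a=N-v$, so that $N+1=a+\gamma$. This yields \eqref{genns}.
\end{proof}

At a fixed time, the double series in \eqref{genns} are convolutions.

\begin{theorem}\label{fixed}
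For $t\geq0$, we have
\begin{equation}\label{p0}
p_0(t)=e^{-\Lambda t}\sum_{h=1}^{\infty}\sum_{\m\in\mathbb{N}_0^l}h\Big(\prod_{i=1}^{l}\frac{(\lambda_it)^{m_i}}{m_i!}\Big)\frac{(k\mu t)^{h+k\|\m\|-1}}{(h+k\|\m\|)!}
\end{equation}
and, for $n\geq1$ and $1\leq s\leq k$,
\begin{equation}\label{pns}
p_{n,s}(t)=f_{n,s}(t)+k\mu\int_0^tp_0(z)\big(f_{n,s}(t-z)-f_{n',s'}(t-z)\big)\dd z,
\end{equation}
where
\begin{equation*}
f_{n,s}(t)=e^{-\Lambda t}\sum_{I_n}\Big(\prod_{i=1}^{l}\frac{(\lambda_it)^{m_i}}{m_i!}\Big)\frac{(k\mu t)^{k(r+1)-s}}{(k(r+1)-s)!}.
\end{equation*}
\end{theorem}
\begin{proof}
Take $T=t$ in Theorem \ref{general}, so that $\psi(\nu)$ is $\psi_t(\nu)=t^{\nu-1}e^{-\Lambda t}/(\nu-1)!$. Then, \eqref{gen0} is \eqref{p0}, and the first series in \eqref{genns} is $f_{n,s}(t)$. The beta integral gives
\begin{equation*}
\psi_t(a+\gamma)=\int_0^t\psi_z(\gamma)\,\psi_{t-z}(a)\,\dd z.
\end{equation*}
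By Tonelli's theorem, the two double series in \eqref{genns} are therefore the convolutions of $p_0$ with $f_{n,s}$ and with $f_{n',s'}$.
\end{proof}

\begin{remark}
On writing $\lambda_i=\lambda c_i$, \eqref{p0} becomes Eq.~(2.15) of Pote and Kataria (2025), and \eqref{pns} for $s\leq k-1$ becomes Eq.~(2.17) in their Theorem 2.2. For $l=1$, \eqref{pns} gives the transient solution of the $M/E_k/1$ queue (see Ascione {\it et al.} (2020), Eq.~(6) and Eq.~(7)).
\end{remark}

\begin{remark}\label{correction}
For $s=k$, the subtracted series in \eqref{pns} runs over $I_{n+1}$. In Eq.~(2.18) of Pote and Kataria (2025), it runs over $I_n$ with $m_1$ replaced by $m_1+1$, that is, over the part of $I_{n+1}$ where $m_1\geq1$. This is the only difference between the two formulas. For $l=1$, that part is all of $I_{n+1}$. For $l\geq2$, it is not: for example, it misses $\m=(0,n+1,0,\dots,0)$, $r=n+1$. The printed expression then exceeds $p_{n,k}(t)$ for every $n\geq1$ and $t>0$.

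The discrepancy can be checked directly. For $k=1$ and $l=2$, the forward equation $p_{1,1}'=-\Lambda p_{1,1}+\mu p_{2,1}+\lambda_1p_0$ gives
\begin{equation*}
p_{1,1}''(0)=\mu\lambda_2-(2\lambda+\mu)\lambda_1,
\end{equation*}
whereas the printed expression gives $2\mu\lambda_2-(2\lambda+\mu)\lambda_1$. The missing term $\m=(0,1)$, $r=0$ contributes $-\mu\lambda_2t^2/2+O(t^3)$ to \eqref{pns}, which accounts for the difference.
\end{remark}

\section{Time-changed Erlang queue with multiple arrivals}\label{sec3}
For $0<\alpha<1$, let $\{D_\alpha(y)\}_{y\geq0}$ be a stable subordinator, independent of the queue, with $\E(e^{-zD_\alpha(y)})=e^{-yz^\alpha}$, $z>0$. Its inverse is $Y_\alpha(t)=\inf\{y\geq0:D_\alpha(y)>t\}$, and we put $Y_1(t)=t$. The state probabilities of the time-changed queue are
\begin{equation*}
p_0^\alpha(t)=\Pr(\mathcal{Q}(Y_\alpha(t))=(0,0)),\qquad p_{n,s}^\alpha(t)=\Pr(\mathcal{Q}(Y_\alpha(t))=(n,s)).
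\end{equation*}

By Theorem \ref{general}, only the weights \eqref{psi} have to be computed. They involve the three-parameter Mittag-Leffler function, which for positive $\alpha,\beta,\nu$ is the entire function
\begin{equation*}
E_{\alpha,\beta}^{\nu}(z)=\sum_{j=0}^{\infty}\frac{\Gamma(\nu+j)\,z^j}{j!\,\Gamma(\nu)\,\Gamma(\alpha j+\beta)}.
\end{equation*}
The following lemma is known. It gives the moments of $Y_\alpha(t)$ (see Bingham (1971)) and, up to the factor $\Lambda^{\nu-1}$, the distribution of the fractional Poisson process (see Beghin and Orsingher (2010), Meerschaert {\it et al.} (2011)). We include its short proof.

\begin{lemma}\label{weights}
For $0<\alpha\leq1$ and $t\geq0$, we have
\begin{equation}\label{moments}
\E(Y_\alpha(t)^j)=\frac{j!\,t^{\alpha j}}{\Gamma(\alpha j+1)},\qquad j\in\mathbb{N}_0,
\end{equation}
and the weights \eqref{psi} for $T=Y_\alpha(t)$ are
\begin{equation}\label{psialpha}
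\psi_t^\alpha(\nu)=t^{\alpha(\nu-1)}E_{\alpha,\alpha(\nu-1)+1}^{\nu}(-\Lambda t^\alpha),\qquad\nu\in\mathbb{N}.
\end{equation}
\end{lemma}
\begin{proof}
Formula \eqref{moments} is immediate if $\alpha=1$ or $j=0$. Otherwise, let $D=D_\alpha(1)$. Since
\begin{equation*}
\{Y_\alpha(t)<y\}\subseteq\{D_\alpha(y)>t\}\subseteq\{Y_\alpha(t)\leq y\}
\end{equation*}
and $D_\alpha(y)$ has the law of $y^{1/\alpha}D$, the variable $Y_\alpha(t)$ has the law of $(t/D)^\alpha$. So, \eqref{moments} follows from
\begin{equation*}
\E(D^{-\alpha j})=\frac{1}{\Gamma(\alpha j)}\int_0^\infty z^{\alpha j-1}\E(e^{-zD})\,\dd z=\frac{\Gamma(j)}{\alpha\Gamma(\alpha j)}=\frac{j!}{\Gamma(\alpha j+1)}.
\end{equation*}
Expanding the exponential in \eqref{psi} and using \eqref{moments} gives
\begin{equation*}
\psi(\nu)=\sum_{j=0}^{\infty}\frac{(-\Lambda)^j\,(\nu-1+j)!\;t^{\alpha(\nu-1+j)}}{j!\,(\nu-1)!\,\Gamma(\alpha(\nu-1+j)+1)},
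\end{equation*}
which is \eqref{psialpha}. This series converges absolutely, which justifies the interchange of sum and expectation.
\end{proof}

\begin{theorem}\label{fractional}
Let $0<\alpha\leq1$ and $t\geq0$, and let $\psi_t^\alpha$ be given by \eqref{psialpha}. Then,
\begin{equation}\label{p0alpha}
p_0^\alpha(t)=\sum_JC_h(\m')\,\psi_t^\alpha(\gamma_h(\m'))
\end{equation}
and, for $n\geq1$ and $1\leq s\leq k$,
\begin{align}
p_{n,s}^\alpha(t)&=\sum_{I_n}A_r^{n,s}(\m)\,\psi_t^\alpha(a_r^{n,s}(\m))\nonumber\\
&\quad+k\mu\sum_{I_n}\sum_JA_r^{n,s}(\m)C_h(\m')\,\psi_t^\alpha\big(a_r^{n,s}(\m)+\gamma_h(\m')\big)\nonumber\\
&\quad-k\mu\sum_{I_{n'}}\sum_JA_r^{n',s'}(\m)C_h(\m')\,\psi_t^\alpha\big(a_r^{n',s'}(\m)+\gamma_h(\m')\big).\label{pnsalpha}
\end{align}
All the series converge absolutely.
\end{theorem}
\begin{proof}
By Lemma \ref{weights}, the time $T=Y_\alpha(t)$ has finite mean and weights $\psi_t^\alpha$. So, Theorem \ref{general} applies.
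\end{proof}

\begin{remark}
The constants $A_r^{n,s}(\m)$ and $a_r^{n,s}(\m)$ are those of Pote and Kataria (2025), and $C_h(\m')$ and $\gamma_h(\m')$ are their $C_{h,w}^0(\m')$ and $\gamma_{h,w}^0(\m')$ with $w=|\m'|$. Thus, \eqref{p0alpha} is their Theorem 3.2, and \eqref{pnsalpha} agrees term by term with their Theorem 3.3 when $s\leq k-1$ or $l=1$. For $s=k$ and $l\geq2$, their last series lacks the terms of $I_{n+1}$ with $m_1=0$, as in Remark \ref{correction}. By \eqref{psi}, these terms are non-zero for $t>0$, and they all have the same sign. For $l=1$, Theorem \ref{fractional} gives the state probabilities in Theorems 5.1 and 5.5 of Ascione {\it et al.} (2020).
\end{remark}

\subsection{Mean queue length}
Identity \eqref{duhamel} also gives the mean number of unfinished phases, which was obtained in Theorem 3.6 of Pote and Kataria (2025).

\begin{theorem}
For $0<\alpha\leq1$ and $t\geq0$, we have
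\begin{align*}
\E\big(\mathcal{L}(Y_\alpha(t))\big)&=k\Big(\sum_{i=1}^{l}i\lambda_i-\mu\Big)\frac{t^\alpha}{\Gamma(\alpha+1)}\\
&\quad+k\mu\sum_JC_h(\m')\,t^{\alpha\gamma_h(\m')}E_{\alpha,\alpha\gamma_h(\m')+1}^{\gamma_h(\m')}(-\Lambda t^\alpha).
\end{align*}
\end{theorem}
\begin{proof}
Differentiating \eqref{duhamel} at $x=1$ gives
\begin{equation*}
\Lambda^N\E(W_N)=N\Lambda^{N-1}\phi'(1)+k\mu\sum_{v=0}^{N-1}u_v\Lambda^{N-1-v},\qquad\phi'(1)=k\Big(\sum_{i=1}^{l}i\lambda_i-\mu\Big).
\end{equation*}
Multiply by $\psi_y(N+1)=y^Ne^{-\Lambda y}/N!$ and sum over $N$. The relation between Poisson and gamma distribution functions gives $\sum_{N>v}\Lambda^{N-1-v}\psi_y(N+1)=\int_0^y\psi_z(v+1)\,\dd z$. So, by \eqref{coeff},
\begin{equation*}
\E(\mathcal{L}(y))=\phi'(1)\,y+k\mu\sum_JC_h(\m')\int_0^y\psi_z(\gamma_h(\m'))\,\dd z.
\end{equation*}
We integrate this against the law of $Y_\alpha(t)$, term by term, as the series has non-negative terms. The linear term is given by \eqref{moments}. For the others, expanding the exponential as in Lemma \ref{weights} gives
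\begin{equation*}
\E\Big(\int_0^{Y_\alpha(t)}\psi_z(\nu)\,\dd z\Big)=\sum_{j=0}^{\infty}\frac{(-\Lambda)^j\,\E(Y_\alpha(t)^{\nu+j})}{j!\,(\nu-1)!\,(\nu+j)}=t^{\alpha\nu}E_{\alpha,\alpha\nu+1}^{\nu}(-\Lambda t^\alpha).\qedhere
\end{equation*}
\end{proof}

\end{document}
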